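\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Aid}{A_{\rm id}}

\begin{document}
\title{Fast Sampling of MIMO PID With Backward Differences:
An Elementary Proof of the Spectral Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Wu, and Zhang determined when a well-posed multivariable PID loop is stable under fast
sampling if its derivative is computed by a backward difference.  Apart from boundary spectra, this
happens exactly when the ideal loop is stable and the product of the output, input, and derivative
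gain matrices is Schur.  Their proof rests on Kato's reduction process.  This note proves the
criterion, and the eigenvalue asymptotics behind it, under the same hypotheses by evaluating one
determinant at two scales.  The only perturbation fact needed is that the roots of a monic
polynomial depend continuously on its coefficients.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{A}{digital} proportional-integral-derivative (PID) controller commonly estimates the
output derivative from the last two samples.  For a multi-input multi-output (MIMO) plant, Liu, Wu,
and Zhang \cite{LiuWuZhang2026} showed that this can destroy stability at every small sampling
period, and they gave a spectral test for when it does.  The test involves only the eigenvalues of
two explicit matrices.  This note asks for a proof that is as elementary as the test.

The proof in \cite{LiuWuZhang2026}, the only earlier one known to us, applies perturbation theory
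for a multiple semisimple eigenvalue \cite{Kato1995}.  Other systems with two time scales are
classically treated by decoupling transformations
\cite{KokotovicKhalilOReilly1986,LitkouhiKhalil1985}.  A third approach works with the
characteristic function.  It has been used for single-input single-output disturbance observers
\cite{ParkLeeJooShim2019}, for continuous-time PID loops with delays or filters
\cite{AppeltansNiculescuMichiels2020}, and for sampled control of a first-order plant
\cite{Belhadjoudja2026}.  We take the third approach.

The idea is visible in the matrix
\[
    E=I+BK_DC,
\]
where \(B\) and \(C\) are the input and output matrices and \(K_D\) is the derivative gain.  This
matrix multiplies \(\dot x\) in the ideal loop.  When the stored sample is eliminated from the
characteristic determinant of the loop sampled with period \(h\), its place is taken by
\[
    E_h(\lambda)=I+\lambda^{-1}G_hBK_DC,
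\]
where \(G_h\to I\) as \(h\to0\).  The zeros of \(\det E_0(\lambda)\) are the nonzero limits of the
fast eigenvalues.  At \(\lambda=1+h\mu\), on the other hand, \(E_h(\lambda)\) tends to \(E\), and the
ideal loop reappears.

The contribution is a short proof, built on this observation, of both theorems of
\cite{LiuWuZhang2026}: the splitting of the spectrum and the stability criterion.  As there, \(E\) is
assumed nonsingular, and boundary spectra are excluded only in the ``if and only if'' statement.
Multiple and defective eigenvalues are allowed.  The proof uses no eigenvectors, spectral
projections, or expansion of the transition matrix.  The theorems belong to \cite{LiuWuZhang2026},
and rescaling a characteristic determinant is an old device, found in Lidskii's perturbation theory
(see \cite{MoroBurkeOverton1997}).  What we claim is the simplification.

Section~\ref{sec:problem} sets up the two loops and Section~\ref{sec:main-results} states the
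results.  Section~\ref{sec:examples} tests their limits on a scalar plant, and
Section~\ref{sec:discussion} compares the argument with earlier ones.  The proofs are in the
appendices.

\section{Problem Formulation}
\label{sec:problem}

The setting is that of \cite{LiuWuZhang2026}.  The plant is
\begin{equation}
    \dot x=Ax+Bu,\qquad y=Cx,
    \label{eq:plant}
\end{equation}
with \(A\in\R^{n\times n}\), \(B\in\R^{n\times m}\), and \(C\in\R^{p\times n}\), and the gains are
\(K_P,K_I,K_D\in\R^{m\times p}\).  Put
\begin{align*}
    E&\triangleq I_n+BK_DC, & F&\triangleq A-BK_PC,\\
    M_D&\triangleq CBK_D, & N&\triangleq n+p .
\end{align*}
Eigenvalues and roots are always listed with algebraic multiplicity, and \(\rho\) is the spectral
radius.  A matrix \(X\) is Schur if \(\rho(X)<1\), and Hurwitz if its spectrum lies in the open left
half-plane.

\subsection{The Ideal Closed Loop}

The ideal controller is
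\[
    u=-K_Py-K_Iz-K_D\dot y,\qquad \dot z=y .
\]
It turns \eqref{eq:plant} into \(E\dot x=Fx-BK_Iz\).  The loop is called well posed if \(E\) is
nonsingular.  In that case \((x,z)\) obeys the linear differential equation with matrix
\begin{equation}
    \Aid\triangleq
    \begin{bmatrix}E&0\\0&I_p\end{bmatrix}^{-1}
    \begin{bmatrix}F&-BK_I\\ C&0\end{bmatrix}\in\R^{N\times N}.
    \label{eq:Aid}
\end{equation}

\subsection{The Sampled Closed Loop}

For a sampling period \(h>0\), write \(x_k=x(kh)\).  The digital controller keeps an integral state
\(z_k\in\R^p\) and the previous output sample \(r_k\in\R^p\):
\begin{equation}
\begin{gathered}
    u_k=-K_PCx_k-K_Iz_k-K_D\frac{Cx_k-r_k}{h},\\
    z_{k+1}=z_k+hCx_k,\qquad r_{k+1}=Cx_k .
\end{gathered}
    \label{eq:controller}
\end{equation}
The input equals \(u_k\) on \([kh,(k+1)h)\).  Let
\[
    G_h\triangleq\int_0^1e^{hA\tau}\,d\tau,\qquad h\ge0 .
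\]
This matrix is continuous in \(h\), with \(G_0=I_n\) and \(e^{hA}=I_n+hG_hA\).  Variation of
constants therefore gives the exact update
\begin{equation}
    x_{k+1}=x_k+hG_h(Ax_k+Bu_k).
    \label{eq:sampled-plant}
\end{equation}

\paragraph*{Problem statement}
Given a well-posed ideal loop, decide whether
\eqref{eq:controller}--\eqref{eq:sampled-plant}, with arbitrary initial state \((x_0,z_0,r_0)\), is
exponentially stable for every sufficiently small \(h>0\).

\section{Main Results}
\label{sec:main-results}

We begin with a formula for the characteristic polynomial.  It yields the splitting of the
spectrum, which in turn yields the stability criterion.

\subsection{Lifted Model and Characteristic Polynomial}

By \eqref{eq:controller} and \eqref{eq:sampled-plant}, one sampling step multiplies
\((x_k,z_k,r_k)\) by
\begingroup
\small
\setlength{\arraycolsep}{3pt}
\begin{equation}
    \mathcal A_h\triangleq
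    \begin{bmatrix}
    I_n+hG_hF-G_hBK_DC & -hG_hBK_I & G_hBK_D\\
    hC & I_p & 0\\
    C & 0 & 0
    \end{bmatrix}.
    \label{eq:Ah}
\end{equation}
\endgroup
This is the lifted matrix of \cite{LiuWuZhang2026}, where \(hG_h\) is written \(\Gamma_h\).
Exponential stability of the sampled loop means that \(\mathcal A_h\) is Schur.  Formula
\eqref{eq:Ah} also makes sense at \(h=0\) and is continuous there.  Define
\begin{align*}
    f_h(\lambda)&\triangleq\det(\lambda I_{N+p}-\mathcal A_h),\\
    E_h(\lambda)&\triangleq I_n+\lambda^{-1}G_hBK_DC .
\end{align*}

\begin{proposition}
\label{prop:determinant}
For \(h\ge0\) and \(\lambda\in\C\setminus\{0\}\),
\begingroup
\setlength{\arraycolsep}{3pt}
\begin{equation}
    f_h(\lambda)=\lambda^p\det
    \begin{bmatrix}
    (\lambda-1)E_h(\lambda)-hG_hF & hG_hBK_I\\
    -hC & (\lambda-1)I_p
    \end{bmatrix}.
    \label{eq:key}
\end{equation}
\endgroup
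In particular, for all \(\lambda\in\C\),
\begin{equation}
    f_0(\lambda)=(\lambda-1)^N\det(\lambda I_p+M_D).
    \label{eq:f0}
\end{equation}
\end{proposition}

Every term of the \(N\times N\) matrix in \eqref{eq:key} carries a factor \(\lambda-1\) or \(h\).
The substitution \(\lambda=1+h\mu\) thus extracts \(h^N\) from the determinant, with no remainder to
estimate.

\subsection{Spectral Splitting}

Equation \eqref{eq:f0} gives the limits of all eigenvalues.  Since \(N\) of these limits equal
\(1\), stability also depends on the direction from which they are approached.  The substitution
just described supplies it.

\begin{theorem}[{\cite[Th.~1]{LiuWuZhang2026}}]
\label{thm:splitting}
Let \(E\) be nonsingular.  Denote the eigenvalues of \(\Aid\) by \(\mu_1,\dots,\mu_N\) and those of
\(M_D\) by \(\nu_1,\dots,\nu_p\).  There is a labeling \(\lambda_1(h),\dots,\lambda_{N+p}(h)\) of
the eigenvalues of \(\mathcal A_h\) for which, as \(h\to0^+\),
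\begin{align}
    \lambda_j(h)&=1+h\mu_j+o(h), && j=1,\dots,N,
    \label{eq:slow}\\
    \lambda_{N+\ell}(h)&=-\nu_\ell+o(1), && \ell=1,\dots,p .
    \label{eq:fast}
\end{align}
\end{theorem}

\begin{corollary}
\label{cor:radius}
Let \(E\) be nonsingular and put \(\alpha_{\rm id}\triangleq\max_j\operatorname{Re}\mu_j\).  As
\(h\to0^+\),
\begin{equation}
    \rho(\mathcal A_h)=\max\{1+h\alpha_{\rm id}+o(h),\ \rho(M_D)+o(1)\}.
    \label{eq:radius}
\end{equation}
If \(\rho(M_D)<1\), then \(\rho(\mathcal A_h)=1+h\alpha_{\rm id}+o(h)\).
\end{corollary}

The last assertion is \cite[Cor.~1]{LiuWuZhang2026}.  Appendix~\ref{app:spectral} proves
Proposition~\ref{prop:determinant}, Theorem~\ref{thm:splitting}, and Corollary~\ref{cor:radius}.

\subsection{Stability and Instability}

The criterion amounts to comparing each entry of the maximum in \eqref{eq:radius} with \(1\).

\begin{theorem}[{\cite[Th.~2]{LiuWuZhang2026}}]
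\label{thm:stability}
Let \(E\) be nonsingular.
\begin{enumerate}
\item If \(\Aid\) is Hurwitz and \(M_D\) is Schur, then \(\mathcal A_h\) is Schur for every
sufficiently small \(h>0\).
\item If \(\alpha_{\rm id}>0\) or \(\rho(M_D)>1\), then \(\rho(\mathcal A_h)>1\) for every
sufficiently small \(h>0\).
\item Suppose that the spectrum of \(\Aid\) avoids the imaginary axis and that of \(M_D\) avoids the
unit circle.  Then \(\mathcal A_h\) is Schur for every sufficiently small \(h>0\) if and only if
\(\Aid\) is Hurwitz and \(M_D\) is Schur.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:stability} contains the proof.

\begin{remark}
The proofs never differentiate \(\mathcal A_h\).  They apply unchanged if the plant matrices and the
gains depend on \(h\) and converge, at any rate, as \(h\to0^+\).  The matrices \(E\), \(\Aid\), and
\(M_D\) are then formed from the limits, and \(E\) must still be nonsingular.
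\end{remark}

\section{Examples and Boundary Cases}
\label{sec:examples}

Two examples show that the remainder in \eqref{eq:slow} need not be \(O(h^2)\) and that the
splitting can fail when \(E\) is singular.  Both use the integrator \(\dot x=u\), \(y=x\), with
scalar gains \(k_p,k_i,k_d\), a plant also studied in \cite{LiuWuZhang2026}.  Here \(G_h=1\), and
\eqref{eq:key} becomes
\begin{equation}
    f_h(\lambda)=(\lambda-1)^2(\lambda+k_d)+hk_p\lambda(\lambda-1)+h^2k_i\lambda .
    \label{eq:scalar}
\end{equation}

\subsection{A Repeated Slow Eigenvalue}

\begin{example}
For \(k_p=3\), \(k_i=3/2\), and \(k_d=1/2\), one has \(\mu_1=\mu_2=-1\) and
\[
    |\lambda_j(h)-(1-h)|\sim h^{3/2}/\sqrt3,\qquad j=1,2 .
\]
\end{example}

\begin{proof}
The characteristic polynomial of \(\Aid\) is \((\mu+1)^2\).  By Theorem~\ref{thm:splitting},
\(w\triangleq(\lambda_j(h)-1)/h\) tends to \(-1\).  By \eqref{eq:scalar},
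\[
    \tfrac32(w+1)^2+hw\bigl(w^2+3w+\tfrac32\bigr)=0,
\]
so \((w+1)^2/h\to-1/3\).  Finally, \(\lambda_j(h)-(1-h)=h(w+1)\).
\end{proof}

\subsection{A Loop That Is Not Well Posed}

\begin{example}
For \(k_d=-1\) and \(k_p\ne0\), one has \(E=0\), and two of the three eigenvalues of
\(\mathcal A_h\) are \(1\pm\sqrt{-k_ph}+o(\sqrt h)\).  Hence fewer than \(N=2\) eigenvalues stay
within \(O(h)\) of \(1\).
\end{example}

\begin{proof}
By \eqref{eq:scalar}, \(h^{-3/2}f_h(1+\sqrt h\,w)\) is a monic cubic in \(w\) that tends to
\(w^3+k_pw\).  Its roots converge to those of the limit by Lemma~\ref{lem:roots} in
Appendix~\ref{app:spectral}.
\end{proof}

\section{Relation to Earlier Proofs}
\label{sec:discussion}

The proof in \cite{LiuWuZhang2026} first passes to \(h=0\) and obtains \eqref{eq:f0} from a Schur
complement and Sylvester's identity.  Information about the slow eigenvalues is lost in that limit
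and has to be recovered.  To do so, the authors expand \(\mathcal A_h\) to first order, construct dual
bases of the left and right eigenspaces at \(1\), show that this eigenvalue is semisimple, and
compute the first-order term in those bases.  They then invoke Kato's reduction process
\cite[Ch.~II, Sec.~2]{Kato1995}, which rests on spectral projections defined by contour integrals.
We keep their elimination step but perform it before taking the limit.  One substitution and one
division then replace all the later steps, including the appeal to Kato's theorem.

The ingredients have close precedents.  Determinants of the same shape as \eqref{eq:key} occur for
continuous-time loops in \cite{AppeltansNiculescuMichiels2020}, where it is also shown that an input
delay destabilizes a stable PID loop when \(\rho(BK_DC)>1\).  The variable \(\mu=(\lambda-1)/h\) is
that of the delta operator \cite{MiddletonGoodwin1990}.  It is used in \cite{Belhadjoudja2026},
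together with the implicit function theorem, to follow the simple slow root of a quadratic.  In
\cite{ParkLeeJooShim2019}, the roots of a sampled characteristic polynomial are split into slow and
fast groups.  That analysis uses a consequence of Rouch\'e's theorem that allows the degree to drop
in the limit.

Our rescaled polynomial also drops in degree, from \(N+p\) to \(N\).  We divide out its \(p\) fast
factors, whose limit is already known, and are left with monic polynomials of fixed degree.  This
avoids Rouch\'e's theorem and any separate count of the two groups of roots.  Nor is there a
Riccati equation to solve, as there would be for a decoupling transformation
\cite{KokotovicKhalilOReilly1986,LitkouhiKhalil1985}.

\section{Conclusion}

For a well-posed PID loop, the spectral splitting and the stability criterion of Liu, Wu, and Zhang
follow from the single identity \eqref{eq:key}.  Its limit at fixed \(\lambda\) locates the fast
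eigenvalues, and its rescaled limit at \(\lambda=1+h\mu\) locates the slow ones.  The number
\(\det E\) links the two: it is both the limit of the product of the fast factors and the leading
coefficient of the rescaled limit.  Well-posedness is precisely what permits it to be canceled.

\appendices

\section{Proofs of Spectral Results}
\label{app:spectral}

We use two textbook facts.  One is Sylvester's identity,
\(\det(I_n+XY)=\det(I_p+YX)\) for \(X\in\C^{n\times p}\) and \(Y\in\C^{p\times n}\).  The other is
continuity of roots, whose standard proof is included for completeness.

\begin{lemma}
\label{lem:roots}
Let \(q_h\), \(h>0\), be monic polynomials of degree \(d\) such that
\(q_h(w)\to\prod_{j=1}^d(w-w_j)\) for every \(w\in\C\) as \(h\to0^+\).  Then the roots of \(q_h\) can
be labeled \(w_1(h),\dots,w_d(h)\) so that \(w_j(h)\to w_j\).
\end{lemma}

\begin{proof}
The coefficients converge by interpolation, so the roots are bounded for small \(h\).  For each
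\(h\), label the roots to minimize \(\delta(h)\triangleq\max_j|w_j(h)-w_j|\).  Any sequence
\(h\to0^+\) has a subsequence along which each \(w_j(h)\) has a limit \(w_j'\).  Then
\(\prod_j(w-w_j')=\prod_j(w-w_j)\), so the \(w_j'\) are a permutation of the \(w_j\).  By minimality,
\(\delta(h)\to0\) along this subsequence.  Hence \(\delta(h)\to0\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:determinant}]
The last block row of \(\lambda I-\mathcal A_h\) is \([\,-C\ \ 0\ \ \lambda I_p\,]\).  Add
\(\lambda^{-1}G_hBK_D\) times this row to the first.  The \((1,3)\) block becomes zero and the
\((1,1)\) block becomes
\[
    (\lambda-1)I_n+(1-\lambda^{-1})G_hBK_DC-hG_hF,
\]
which equals \((\lambda-1)E_h(\lambda)-hG_hF\).  The last block column now contains only
\(\lambda I_p\), and \eqref{eq:key} follows.  At \(h=0\) it reads
\[
    f_0(\lambda)=(\lambda-1)^N\lambda^p\det(I_n+\lambda^{-1}BK_DC).
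\]
Sylvester's identity gives \eqref{eq:f0} for \(\lambda\ne0\), and hence for all \(\lambda\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:splitting}]
Since \(f_h\to f_0\), Lemma~\ref{lem:roots} and \eqref{eq:f0} give a labeling that satisfies
\eqref{eq:fast}.

Fix \(\mu\in\C\).  Put \(\lambda=1+h\mu\) in \eqref{eq:key}, with \(h>0\) small, and take a factor
\(h\) out of each of the \(N\) rows.  Since \(G_h\to I_n\) and \(E_h(1+h\mu)\to E\),
\begin{align*}
    h^{-N}f_h(1+h\mu)
    &\to\det\begin{bmatrix}\mu E-F&BK_I\\-C&\mu I_p\end{bmatrix}\\
    &=\det E\,\det(\mu I_N-\Aid),
\end{align*}
where the equality comes from \eqref{eq:Aid}.  In terms of the eigenvalues, the left side is
\[
    \prod_{j=1}^{N}\Bigl(\mu-\frac{\lambda_j(h)-1}{h}\Bigr)
    \prod_{\ell=1}^{p}\bigl(1+h\mu-\lambda_{N+\ell}(h)\bigr).
\]
By \eqref{eq:fast} and Sylvester's identity, the second product tends to
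\(\det(I_p+M_D)=\det E\ne0\).  Dividing by it, we obtain
\[
    \prod_{j=1}^{N}\Bigl(\mu-\frac{\lambda_j(h)-1}{h}\Bigr)\to\det(\mu I_N-\Aid)
\]
for every \(\mu\in\C\).  Both sides are monic of degree \(N\) in \(\mu\).  By
Lemma~\ref{lem:roots}, the first \(N\) eigenvalues can be relabeled among themselves so that
\((\lambda_j(h)-1)/h\to\mu_j\).  This is \eqref{eq:slow}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Take moduli in \eqref{eq:slow} and \eqref{eq:fast}, using
\(|1+h\mu_j+o(h)|=1+h\operatorname{Re}\mu_j+o(h)\).  The maximum over the finitely many eigenvalues
is \eqref{eq:radius}.  If \(\rho(M_D)<1\), its first entry is the larger one for small \(h\).
\end{proof}

\section{Proof of the Stability Criterion}
\label{app:stability}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
If \(\alpha_{\rm id}<0\) and \(\rho(M_D)<1\), both entries of the maximum in \eqref{eq:radius} are
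below \(1\) for all small \(h>0\).  If \(\alpha_{\rm id}>0\) or \(\rho(M_D)>1\), the corresponding
entry is above \(1\) for all small \(h>0\).  This proves items 1 and 2.  Under the hypothesis of
item 3, \(\alpha_{\rm id}\ne0\) and \(\rho(M_D)\ne1\), so exactly one of these two cases occurs.
\end{proof}

\end{document}
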